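\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[breaklinks]{hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{cov}}
\newtheorem{Theorem}{Theorem}

\title{A Short Proof of Asymptotic Normality for the Family-Supplemented Weighted Empirical Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a subject's genotype affects whether it is recorded in a case-control study, the genotypes of relatives can be used to remove the resulting bias. Wang et al.\ \cite{wang2024} introduced weighted estimating equations for this purpose and stated that their solution is asymptotically normal with a sandwich covariance. In this note, we give a short self-contained proof. The data form a finite contingency table, and the estimator is a fixed smooth function of the cell proportions. One application of the implicit function theorem gives existence, consistency and the influence function together. The calculation also shows that one ingredient of the printed covariance must be corrected, because it treats a random denominator as known. We prove the theorem with this correction, recover the printed formula for the estimator with known denominator, and give an example in which the printed variance is $40$ while the true variance is $32$.

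\bigskip
\noindent
{\bf Keywords:} Participation bias, Case-control studies, Non-ignorable missingness, Implicit function theorem, Sandwich covariance.
\end{abstract}

\section{Introduction}
\label{intro}
Subjects in a genetic association study may go ungenotyped because of illness, death or refusal, and each of these may be related to the variant under study. An analysis of the genotyped subjects alone can then be biased. Chen, Weinberg and Chen \cite{chen2016} addressed this problem by genotyping relatives of the missing cases. Wang et al.\ \cite{wang2024} allowed for covariates and missing controls through their family-supplemented weighted empirical likelihood method (FS-WEL). Their main theoretical result, Corollary~1, is the joint asymptotic normality of the estimated association and missingness parameters.

The difficulty is that the estimating equations contain an estimated covariate distribution, which itself depends on the unknown missingness parameter. Wang et al.\ appeal to Z-estimation theory \cite{van1998} under unlisted regularity conditions and expand the nuisance estimator separately. Their details are in a supplement that we have not seen. The shortest general alternative we know is to append the nuisance equations to the system, as in Newey \cite{newey1984}, apply a Z-estimation theorem, and remove the nuisance parameter by partitioned inversion. Both routes rest on a consistency theorem and on uniform control of a random remainder.

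Here we avoid both by regarding the estimator as a function of the table of cell proportions. This device is classical. Birch \cite{birch1964} and Cox \cite{cox1984} use it for multinomial maximum likelihood, Benichou and Gail \cite{benichou1989} give a delta method for implicitly defined statistics, and differentiation with respect to the weights of the observations is Jaeckel's infinitesimal jackknife \cite{jaeckel1972}. We borrow the idea but none of their theorems. Our contribution is the resulting proof for FS-WEL and the correction it reveals. With the vector $f_i$ exactly as printed in \cite{wang2024}, the covariance in Corollary~1 is false in general. It becomes true, with no other change, when $f_i$ is defined by equation~(\ref{eq:f}) below.

Section~\ref{methods} recalls the model and the estimator and states the theorem. Section~\ref{proof} contains the proof, and Section~\ref{printed} examines the printed formula. Section~\ref{discussion} comments on scope.

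\section{Methods}
\label{methods}
\subsection{Framework and Notation}
The model is that of \cite{wang2024}. We have independent random samples of $N_0$ controls ($Y=0$) and $N_1$ cases ($Y=1$), with $N=N_0+N_1$ and $N_y/N\to p_y\in(0,1)$. The covariate vector $X$ takes the values $x^1,\dots,x^J$. Among controls, the genotype $G\in\{0,1,2\}$ has the Hardy-Weinberg law $\P_\theta(g)=\binom2g\theta^g(1-\theta)^{2-g}$, where $0<\theta<1$. Put $\delta_{xg}=\P(X=x\mid G=g,Y=0)$. The vector $\delta$ lists these probabilities for $x\ne x^J$, and $\delta_{x^Jg}$ always means $1-\sum_{j<J}\delta_{x^jg}$.

Under the association model $\mathrm{logit}\,\P(Y=1\mid X,G)=\beta_0+f_\beta(X,G)$, Bayes' rule gives the law of $(X,G)$ given $Y=y$ in the form used by Satten and Kupper \cite{satten1993},
\[
q_y(x,g)=\frac{e^{yf_\beta(x,g)}\,\P_\theta(g)\,\delta_{xg}}{Z^{y}},
\qquad Z=\sum_{x,g}e^{f_\beta(x,g)}\,\P_\theta(g)\,\delta_{xg}.
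\]
Let $R$ indicate that $G$ is available. Its conditional probability $\pi=\pi_\alpha(Y,X,G)$ satisfies $\mathrm{logit}\,\pi=h_\alpha(Y,X,G)$. The functions $f_\beta$ and $h_\alpha$ may be any twice continuously differentiable functions of their parameters. The equations in \cite{wang2024} are written for linear ones, with $f_\beta(x,g)=x^T\beta_1+g\beta_2$.

The family genotypes $G^f$ take finitely many values. Their Mendelian probabilities $\P_\theta(z\mid g)$ are smooth in $\theta$, and the set of pairs $(z,g)$ at which they vanish does not depend on $\theta$. The full model is
\begin{equation}
\label{eq:model}
\P(X=x,G=g,G^f=z,R=r\mid Y=y)=q_y(x,g)\,\P_\theta(z\mid g)\,\pi^r(1-\pi)^{1-r}.
\end{equation}
As in the large sample theory of \cite{wang2024}, the rare disease approximation is thus treated as exact. A subject's record $O$ is $(Y,X,R,G)$ if $R=1$ and $(Y,X,R,G^f)$ if $R=0$.

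Write $\eta=(\beta^T,\theta)^T$ and $\gamma=(\eta^T,\alpha^T)^T$, and mark true values by a star. Let $E_y$ denote the true expectation given $Y=y$, and let $E=p_0E_0+p_1E_1$. Covariances under $E_0$ and $E$ are written $\Cov_0$ and $\Cov$. At the true parameter,
\begin{equation}
\label{eq:ipw}
E(R/\pi\mid Y,X,G)=1.
\end{equation}

\subsection{Estimating Equations for the Association Model}
\label{association}
Let $u^{xg}(\alpha)=R\,I(X=x,G=g)/\pi$ and $w^g(\alpha)=R\,I(G=g)/\pi$. The nuisance estimator and its population counterpart are
\begin{equation}
\label{eq:delta}
\hat\delta_{xg}(\alpha)=\frac{\sum_i(1-Y_i)\,u_i^{xg}(\alpha)}{\sum_i(1-Y_i)\,w_i^{g}(\alpha)},
\qquad
\bar\delta_{xg}(\alpha)=\frac{E_0\,u^{xg}(\alpha)}{E_0\,w^{g}(\alpha)}.
\end{equation}
By (\ref{eq:ipw}), $E_0u^{xg}(\alpha^*)=\P_{\theta^*}(g)\delta^*_{xg}$ and $E_0w^g(\alpha^*)=\P_{\theta^*}(g)$. Hence $\bar\delta(\alpha^*)=\delta^*$.

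The estimating function for $\eta$ is the weighted score
\[
a=\frac{R}{\pi}\,U,\qquad
U=\nabla_\eta\big[\log\P_\theta(G)+Y\{f_\beta(X,G)-\log Z\}\big].
\]
At the true parameter, (\ref{eq:ipw}) gives $E_ya=E_yU=\nabla_\eta\sum_{x,g}q_y(x,g)=0$ for $y=0,1$.

\subsection{Estimating Equations for the Missingness Model}
\label{missingness}
Let $S(g)=\nabla_\alpha h_\alpha(Y,X,g)\,\{R-\pi_\alpha(Y,X,g)\}$ be the logistic score at genotype $g$. The estimating function for $\alpha$, also called $U_i^m$ in \cite{wang2024}, is
\[
b=\begin{cases}
S(G), & R=1,\\[2pt]
\sum_gS(g)T(g)\big/\sum_gT(g), & R=0,
\end{cases}
\]
where
\[
T(g)=\{1-\pi_\alpha(Y,X,g)\}\,e^{Yf_\beta(X,g)}\,\delta_{Xg}\,\P_\theta(g)\,\P_\theta(G^f\mid g).
\]
At the true parameter, (\ref{eq:model}) shows that $T(g)$ is proportional to $\P(G=g\mid Y,X,G^f,R=0)$, so $b=E\{S(G)\mid O\}$. Since $S(G)$ has mean zero given $(Y,X,G)$, we get $E_yb=0$ for $y=0,1$.

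\subsection{Asymptotic Properties}
Put $\psi(O;\gamma,\delta)=(a^T,b^T)^T$. The FS-WEL estimator $\hat\gamma$ solves
\begin{equation}
\label{eq:ee}
\sum_{i=1}^N\psi\big(O_i;\gamma,\hat\delta(\alpha)\big)=0,
\end{equation}
which is the system (3)--(5) of \cite{wang2024}. All the following quantities are evaluated at the true parameter. Let $H=\partial\bar\delta/\partial\alpha$, which is the probability limit of $\partial\hat\delta/\partial\alpha$, and set
\[
K=\begin{bmatrix}C_3\\ D_3\end{bmatrix}
=\begin{bmatrix}E\,\partial U/\partial\delta\\ E\,\partial b/\partial\delta\end{bmatrix},
\qquad
M=\begin{bmatrix}
E\,\partial U/\partial\eta & \quad C_3H-E(U\,\partial\log\pi/\partial\alpha)\\
E\,\partial b/\partial\eta & \quad D_3H+E\,\partial b/\partial\alpha
\end{bmatrix}.
\]
Let $f$ be the vector, indexed like $\delta$, with entries
\begin{equation}
\label{eq:f}
f^{xg}=\frac{u^{xg}-\delta_{xg}\,w^g}{\P_\theta(g)},
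\end{equation}
so that $E_0f=0$. Finally, let
\begin{equation}
\label{eq:V}
V=\Cov(\psi)+p_0^{-1}\Cov_0(Kf)+\Cov_0(\psi,Kf)+\Cov_0(Kf,\psi).
\end{equation}
The blocks of $M$ are the matrices $C_1,C_2,D_1,D_2$ of \cite{wang2024}. The blocks of $V$ are their $V_{11},V_{12},V_{22}$, with (\ref{eq:f}) in place of their $f_i$.

\begin{Theorem}
\label{thm}
Suppose that $\gamma^*$ is interior to a compact parameter set $\Gamma$ and that $M$ is invertible. Then equation~(\ref{eq:ee}) has, with probability tending to one, a solution, which can be chosen to be consistent. Every consistent sequence of solutions satisfies
\[
\sqrt N\begin{bmatrix}\hat\eta-\eta^*\\ \hat\alpha-\alpha^*\end{bmatrix}
\xrightarrow{D}N\big(0,\;M^{-1}V(M^{-1})^T\big).
\]
If moreover $\gamma^*$ is the only zero of $E\,\psi(O;\gamma,\bar\delta(\alpha))$ in $\Gamma$, then with probability tending to one the consistent solution is the only solution in $\Gamma$.
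\end{Theorem}

Invertibility of $M$ is needed to state the conclusion, and uniqueness of the zero is the usual identifiability condition for consistency \cite[Theorem~5.9]{van1998}. These two conditions take the place of the unlisted regularity conditions in \cite{wang2024}.

\section{Results}
\subsection{Proof of Theorem~\ref{thm}}
\label{proof}

\paragraph{Step 1: The equations as a function of the table.}
Call a value $o$ of the record a \emph{cell} if it has positive probability. There are finitely many cells. For a real vector $t=(t_o)$ and a function $k$ of the record, write $t[k]=\sum_ot_o\,k(o)$. Let $\hat t$ be the vector of observed cell proportions, $t_N$ its mean, and $t^*=\lim t_N$. Thus $t_N[k]=\sum_y(N_y/N)E_yk$ and $t^*[k]=Ek$. Each entry of $\hat t$ has variance at most $1/N$, so $\hat t-t_N=O_p(N^{-1/2})$. Define the nonrandom functions
\[
\Delta_{xg}(\alpha,t)=\frac{t[(1-Y)u^{xg}(\alpha)]}{t[(1-Y)w^g(\alpha)]},
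\qquad
\Psi(\gamma,t)=t\big[\psi\big(\,\cdot\,;\gamma,\Delta(\alpha,t)\big)\big].
\]
Equation~(\ref{eq:ee}) says exactly that $\Psi(\gamma,\hat t)=0$. Also $\Delta(\alpha,t_N)=\Delta(\alpha,t^*)=\bar\delta(\alpha)$. Sections~\ref{association} and \ref{missingness} showed that $\bar\delta(\alpha^*)=\delta^*$ and that $E_0\psi=E_1\psi=0$ at the true parameter. Therefore
\begin{equation}
\label{eq:zero}
\Psi(\gamma^*,t_N)=\Psi(\gamma^*,t^*)=0.
\end{equation}

The function $\Psi$ is continuously differentiable on the open set where its denominators are positive, and this set contains $\Gamma\times\{t^*\}$. Indeed, $E_0w^g(\alpha)>0$, and $\bar\delta(\alpha)$ defines conditional distributions with the same supports as $\delta^*$. Hence $Z>0$, and each $T(g)\ge0$ is positive exactly when it is so at the true parameter. By (\ref{eq:model}), this happens for at least one $g$ in every cell with $R=0$.

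\paragraph{Step 2: The two derivatives at $(\gamma^*,t^*)$.}
Since $a=(R/\pi)U$, identity~(\ref{eq:ipw}) gives
\[
E\,\frac{\partial a}{\partial(\eta,\delta)}=E\,\frac{\partial U}{\partial(\eta,\delta)},
\qquad
E\,\frac{\partial a}{\partial\alpha}=-E\Big(U\,\frac{\partial\log\pi}{\partial\alpha}\Big).
\]
In particular, $E\,\partial\psi/\partial\delta=K$. The denominator of $\Delta_{xg}$ equals $p_0\P_{\theta^*}(g)$, so by the quotient rule $\partial\Delta/\partial t_o$ is the value of $p_0^{-1}(1-Y)f$ in cell $o$. The chain rule now yields
\begin{equation}
\label{eq:deriv}
\frac{\partial\Psi}{\partial\gamma}
=\Big[E\frac{\partial\psi}{\partial\eta},\ \ E\frac{\partial\psi}{\partial\alpha}+KH\Big]=M,
\qquad
\frac{\partial\Psi}{\partial t_o}=\varphi(o),
\end{equation}
where $\varphi=\psi+p_0^{-1}(1-Y)Kf$. Note that $E_0\varphi=E_1\varphi=0$.

\paragraph{Step 3: Solving the equations.}
Because $M$ is invertible, the implicit function theorem provides an open neighborhood $B$ of $\gamma^*$, an open ball $W$ about $t^*$, and a continuously differentiable map $F:W\to B$ such that $F(t)$ is the only zero of $\Psi(\cdot,t)$ in $B$. By (\ref{eq:deriv}), the derivative of $F$ at $t^*$ is the linear map $s\mapsto-M^{-1}s[\varphi]$.

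Since $\hat t\to t^*$ in probability, $F(\hat t)$ is a consistent solution. Any other consistent solution lies in $B$, and so equals $F(\hat t)$, with probability tending to one. Under the last hypothesis of the theorem, $\Psi(\cdot,t^*)$ has no zero on the compact set $\Gamma\setminus B$. By continuity and compactness, neither has $\Psi(\cdot,t)$ for $t$ near $t^*$. This proves the claims of existence and uniqueness.

\paragraph{Step 4: The limit law.}
By (\ref{eq:zero}), $F(t_N)=\gamma^*$ for large $N$. The derivative of $F$ is continuous at $t^*$, and $t_N[\varphi]=0$. The mean value theorem, applied to each coordinate of $F(\hat t)-F(t_N)$, therefore gives
\[
\sqrt N(\hat\gamma-\gamma^*)
=-M^{-1}\sqrt N\,(\hat t-t_N)[\varphi]+o_p(1)
=-M^{-1}\frac1{\sqrt N}\sum_{i=1}^N\varphi(O_i)+o_p(1).
\]
Within each of the two independent samples, the summands are independent, identically distributed, bounded and centered. By the central limit theorem in each sample, the normalized sum converges to a centered normal law with covariance $p_0E_0\varphi\varphi^T+p_1E_1\varphi\varphi^T=E\varphi\varphi^T$. Multiplying out $\varphi\varphi^T$ and using $E\{(1-Y)k\}=p_0E_0k$ gives the four terms of (\ref{eq:V}). Thus $E\varphi\varphi^T=V$, and the theorem follows. \hfill$\square$

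\subsection{The Printed Covariance Formula}
\label{printed}
This section is not needed for the proof. In place of (\ref{eq:f}), Wang et al.\ use
\[
\tilde f^{xg}=u^{xg}/\P_\theta(g)-\delta_{xg},
\]
and they assert that $\hat\delta(\alpha^*)-\delta^*$ is the average of $\tilde f$ over the controls. That identity describes a different estimator, in which $w^g$ in (\ref{eq:delta}) is replaced by the true constant $\P_{\theta^*}(g)$.

Our proof covers that estimator as well. Near $(\gamma^*,t^*)$, the only properties of $w^g$ that we used are its smoothness and $E_0w^g(\alpha^*)=\P_{\theta^*}(g)$. The constant has both, and it turns (\ref{eq:f}) into $\tilde f$. So the limit law holds exactly as printed for consistent solutions of the equations with known denominator, with $H$ computed from the corresponding $\bar\delta$.

For FS-WEL itself, the printed formula fails. Take $N_0=N_1$, a binary covariate with $x^1=1$ and $x^2=0$, and the models $f_\beta=\beta_1x+\beta_2g$ and $h_\alpha=\alpha$. Let the true values be $\beta=0$, $\alpha=0$ and $\delta_{1g}=1/2$, with any $\theta^*\in(0,1)$. At the true parameter, $\pi=1/2$ and
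\[
U=\Big(Y(X-\tfrac12),\ \ Y(G-2\theta),\ \ \frac{G-2\theta}{\theta(1-\theta)}\Big)^T.
\]
Here $b=R-\pi$ and $\bar\delta(\alpha)\equiv\delta^*$, so $H=0$. Since $EU=0$, the matrix $M$ is block diagonal, with blocks $E\,\partial U/\partial\eta=-EUU^T$ and $-1/4$. The three coordinates of $U$ are linearly independent, so $M$ is invertible.

The population equations also have a unique zero. The last of them forces $\alpha=0$, and the first forces $\beta_1=0$. The second forces $\mathrm{logit}\,\theta+\beta_2=\mathrm{logit}\,\theta^*$. The cases then contribute zero to the third, and the controls force $\theta=\theta^*$. Thus all hypotheses of Theorem~\ref{thm} hold.

The first row of $M$ is $(-1/8,0,0,0)$, so the limiting variance of $\sqrt N\hat\beta_1$ is $64\,E\varphi_1^2$. The first row of $C_3$ has entries $-\P_\theta(g)/2$, which gives
\[
\varphi_1=2R(X-\tfrac12)\ \text{ for cases},\qquad
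\varphi_1=-2R(X-\tfrac12)\ \text{ for controls}.
\]
Both have second moment $1/2$, so the variance is $32$. This agrees with the familiar variance $4\times8/N$ of a log odds ratio computed from four cells of expected size $N/8$.

With $\tilde f$ in place of $f$, the value for controls becomes $-(2RX-\frac12)$, whose second moment is $3/4$. The printed formula therefore gives
\[
64\,\big(\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac34\big)=40\ne32.
\]
By continuity, the two variances still differ under $h_\alpha=\alpha+\epsilon G$ for small fixed $\epsilon\ne0$, where the missingness is non-ignorable.

\section{Discussion}
\label{discussion}
In the proof, all randomness enters through $\hat t$. For this reason no uniform law of large numbers, preliminary consistency theorem or separate stochastic expansion of $\hat\delta(\hat\alpha)$ is required. The argument allows some of the $\delta^*_{xg}$ to vanish, and it needs no rate for the convergence of $N_0/N$. It also supplies standard errors. The matrices $M$ and $V$ are the values at $(\gamma^*,t^*)$ of the continuous functions $\partial\Psi/\partial\gamma$ and $\sum_ot_o(\partial\Psi/\partial t_o)(\partial\Psi/\partial t_o)^T$, so the values at $(\hat\gamma,\hat t)$ are consistent estimates.

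The finite covariate support is part of the original statement, in which $\delta$, $f_i$ and the constant matrices $C_3$ and $D_3$ are indexed by $x^1,\dots,x^{J-1}$. With a continuous covariate, $\hat\delta_{Xg}$ would almost surely vanish for every ungenotyped subject and every $g$, and equation~(\ref{eq:ee}) would be undefined. Wang et al.\ report numerical experience with a smoothed version for that situation. Its large sample theory is a separate question, which we have not addressed.

\begin{thebibliography}{9}
\bibitem{benichou1989} Benichou, J., Gail, M.H.: A delta method for implicitly defined random variables. The American Statistician \textbf{43}, 41--44 (1989)

\bibitem{birch1964} Birch, M.W.: A new proof of the Pearson-Fisher theorem. Annals of Mathematical Statistics \textbf{35}, 817--824 (1964)

\bibitem{chen2016} Chen, L., Weinberg, C.R., Chen, J.: Using family members to augment genetic case-control studies of a life-threatening disease. Statistics in Medicine \textbf{35}, 2815--2830 (2016)

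\bibitem{cox1984} Cox, C.: An elementary introduction to maximum likelihood estimation for multinomial models: Birch's theorem and the delta method. The American Statistician \textbf{38}, 283--287 (1984)

\bibitem{jaeckel1972} Jaeckel, L.A.: The infinitesimal jackknife. Technical memorandum, Bell Laboratories (1972)

\bibitem{newey1984} Newey, W.K.: A method of moments interpretation of sequential estimators. Economics Letters \textbf{14}, 201--206 (1984)

\bibitem{satten1993} Satten, G.A., Kupper, L.L.: Inferences about exposure-disease associations using probability-of-exposure information. Journal of the American Statistical Association \textbf{88}, 200--208 (1993)

\bibitem{van1998} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)

\bibitem{wang2024} Wang, L., Li, Z., Fitzpatrick, B., Weinberg, C., Chen, J.: Adjusting for participation bias in case-control genetic association studies for rare diseases. arXiv:2407.08382 (2024)
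\end{thebibliography}

\end{document}
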